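# How Much Recall Does No-regret Learning Need Without Terminal States?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual Regret Minimization (CFR) relies on terminal states and on perfect recall. We determine the cost of giving up both in zero-sum games where the players receive public and private signals from a hidden Markov chain with positive transition and signal probabilities. Without private signals, recalling $O(\log 1/\varepsilon)$ steps suffices for $\varepsilon$-optimal play. With them, we show that local no-regret learning followed by a random forgetting step needs $O(1/\varepsilon)$ steps, and that this exponent is optimal. For every $\eta>0$ there is one fixed game in which every $\varepsilon$-optimal strategy of the first player needs $\Omega(\varepsilon^{-1+\eta})$ bits of memory, and hence exponentially many states. Nevertheless, combining no-regret learning with fitted Q-values achieves $\varepsilon$-optimal play in every game of the class in quasi-polynomial time, $\exp(O(\log^3 1/\varepsilon))$ per move.

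## 1 Introduction

CFR [26] solves games of imperfect information by placing a regret minimizer at every history a player can observe. This requires that play ends and that nothing is forgotten. Kash, Sullins and Hofmann [12] asked how the two requirements can be removed. Their algorithm, local no-regret learning (LONR), places a regret minimizer at every *state* and feeds it Q-values. They proved convergence in MDPs and left partial observability for future work.

With partial observability and no terminals, the first difficulty is to say what a state should be. The usual answer is a window of recent observations. If the environment mixes quickly, the last $O(\log 1/\varepsilon)$ observations determine a player's belief about it to within $\varepsilon$. This suggests that polynomially many regret minimizers should be enough.

In this paper we show that this is false by an exponential margin, and we give an algorithm that avoids the exponential cost. We study *hidden-chain games*, in which two players watch a hidden Markov chain through public and private signals and play a zero-sum game at every step. We prove three results.

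1. **Recall $O(1/\varepsilon)$ suffices** (Theorem 4.4). Solve the game restricted to windows of length $L$, and at each move forget a uniformly random number of the oldest observations. The result is $O(1/L)$-optimal against opponents with perfect recall.
2. **Quasi-polynomial time suffices** (Theorem 5.3). There are exponentially many windows. However, the Q-values against *every* opponent lie close to one explicit space of quasi-polynomial dimension, and LONR can be run on Q-values fitted in that space.
3. **Memory $\varepsilon^{-1+\eta}$ is necessary** (Theorem 6.6). This holds in a fixed game with two actions per player, which restarts with probability $1/2$ at every step. It counts bits and covers every way of updating a memory from new observations. Any tabular method on such memory states therefore needs $\exp(\Omega(\varepsilon^{-1+\eta}))$ of them.

If the restarts in the third result were announced, $O(\log 1/\varepsilon)$ bits would suffice. Hiding the terminals thus raises the memory requirement exponentially. Old signals say almost nothing about the current state, but a player needs them to remain unpredictable. He masks his use of one signal with an older one, masks that with a still older one, and so on.

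In hidden-chain games the signals do not depend on the actions. In particular, players observe neither rewards nor each other's moves. This restriction strengthens the lower bound, but it limits the two upper bounds.

## 2 Related work

Guarantees for CFR without perfect recall are known in finite games when the merged histories have nearly the same payoffs and probabilities [13, 14]. In general, solutions of an abstraction can behave badly in the full game [25]. Regression CFR [24] and Deep CFR [3] replace tables by fitted functions, with guarantees that depend on the fitting error. Our algorithm is of this kind, and we prove that the error is small. Like DeepStack [18], it solves afresh for the public history that occurs.

For one agent, filter stability makes short windows near-optimal [11] and gives quasi-polynomial planning [8]. Extensions to games assume information sharing [16], decoupled dynamics and a potential [10], further conditions on truncating private histories [20], or public signals [4]. Gensbittel and Renault [7] treat independent private chains with observed actions. These works allow controlled dynamics or observed actions, which we do not. We allow correlated private signals that are never shared, and Theorem 6.6 shows that logarithmic windows then fail. We know of no earlier sharp memory exponent or subexponential algorithm for this setting.

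Distant information can matter through higher-order beliefs [19, 22], including in zero-sum games [6]. Our lower bound quantifies this effect for a fixed, rapidly mixing process.

Several techniques are borrowed. Averaging over window lengths, combined with an entropy bound, is used for prediction in [21]. Lemma 4.3 is a commutator estimate in the spirit of [5]. The fitting step is the low-degree algorithm of [15], and its analysis traces dependence backward through random updates as in [17]. The lower bound encodes a reversible computation [1] in a linear system, as in the hardness proof of [9].

## 3 Preliminaries

A **hidden-chain game** has a stationary Markov chain $s_t$ on a finite set $\mathcal S$, with transition matrix $P$. At each time $t\ge1$, signals $(z_t,u_t,w_t)\in\mathcal Z\times\mathcal U\times\mathcal W$ are drawn from $O(\cdot\mid s_t)$. Player 1 sees $(z_t,u_t)$ and chooses $a_t\in\mathcal A$. Player 2 sees $(z_t,w_t)$ and chooses $b_t\in\mathcal B$. Player 2 then pays $r(x_t,a_t,b_t)\in[-1,1]$, where $x_t=(s_t,z_t,u_t,w_t)$. Nothing else is observed.

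All sets are finite, the game is known, and all entries of $P$ and $O$ are at least some $\delta\in(0,1/2]$. Constants may depend on the game.

From now on we index variables by **age**, so that $x_0$ is the present and $x_k$ occurred $k$ steps ago. Let $\mathcal F_L=\sigma(z_k,u_k:k<L)$ and $\mathcal G_L=\sigma(z_k,w_k:k<L)$. An *$L$-window policy* is an $\mathcal F_L$-measurable $f\in\Delta(\mathcal A)$, or a $\mathcal G_L$-measurable $g\in\Delta(\mathcal B)$. A *policy* is an $L$-window policy for some $L$. Put
$$J(f,g)=\mathbb E\sum_{a,b}f(a)\,r(x_0,a,b)\,g(b),$$
and let $v_L$ be the value of $J$ over $L$-window policies. Theorem 4.4 shows that $v=\lim v_L$ exists.

A strategy for the infinite game induces a $t$-window policy at time $t$. The **exploitability** of a strategy of player 1 is
$$v-\inf\ \liminf_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E[\text{reward at time }t],$$
where the infimum is over all strategies of player 2. The definition for player 2 is symmetric.

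A strategy **uses $m$ bits** if it has at most $2^m$ memory states, and draws its action and next memory state from a distribution depending only on the current memory state, the current observation and the time. An $L$-window policy uses $O(L)$ bits.

A no-regret algorithm receives $T$ reward vectors with entries in $[-1,1]$ and has average regret at most $\rho_T$. We fix an efficient deterministic one with $\rho_T=O(T^{-1/2})$, such as regret matching.

We use two published results. The *cross-ratio* of a positive matrix $M$ is $\max M_{xy}M_{x'y'}/(M_{xy'}M_{x'y})$. It is unchanged by rescaling rows or columns, and that of $P$ is at most $\delta^{-2}$.

**Fact 1** (Birkhoff [2]). *Let $\kappa=(1-\delta)/(1+\delta)$. There is $C_0=C_0(\delta)$ such that a product $M$ of $k\ge1$ positive matrices, each of cross-ratio at most $\delta^{-2}$, has cross-ratio at most $1+C_0\kappa^k$.*

Consequently, for any nonnegative weights $W$, the distributions proportional to $M_{xy}W(y,\omega)$ and to $M_{x'y}W(y,\omega)$ agree pointwise to within a factor $1+C_0\kappa^k$.

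**Fact 2** (matrix Chernoff bound [23]). *Let $Z_j$ be independent positive semidefinite $N\times N$ matrices with $\|Z_j\|\le1$ and $\|\sum_j\mathbb EZ_j\|\le1$. Then $\Pr(\|\sum_jZ_j\|\ge y)\le N(e/y)^y$ for $y\ge e$.*

## 4 Local no-regret learning with random forgetting

Fix $L$ and give each window of each player its own regret minimizer. In iteration $k$ these define policies $f_k$ and $g_k$. The Q-values of player 1 are
$$Q_k(a)=\mathbb E\Big[\sum_b r(x_0,a,b)g_k(b)\ \Big|\ \mathcal F_L\Big].$$
Those of player 2 are defined in the same way from $-r$. Each minimizer is fed an estimate $\widehat Q_k$ of its Q-values, with entries in $[-1,1]$. Let $\bar f,\bar g$ be the average policies after $T$ iterations.

The first step is the standard bound for the window game.

**Lemma 4.1.** *Let $\xi_1=\frac1T\sum_k\mathbb E\|\widehat Q_k-Q_k\|_\infty$, and let $\xi_2$ be the same quantity for player 2. For all $L$-window policies $f,g$,*
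$$J(f,\bar g)-J(\bar f,g)\le2\rho_T+2\xi_1+2\xi_2 .$$
*The same holds with all expectations conditioned on the public window $(z_0,\dots,z_{L-1})$.*

*Proof.* At every window, $\frac1T\sum_k\langle f-f_k,\widehat Q_k\rangle\le\rho_T$. Since $J(f,g_k)=\mathbb E\langle f,Q_k\rangle$, we get $J(f,\bar g)-\frac1T\sum_kJ(f_k,g_k)\le\rho_T+2\xi_1$. Add the same inequality for player 2. ∎

Solving the window game is not enough. Consider matching pennies in which the pairs $(u_k,w_{k+1})$ are independent copies of a pair of correlated fair signs. Playing $u_{L-1}$ is optimal in the $L$-window game. Yet it loses a constant, whatever $L$ is, to an opponent who remembers one more step.

We repair this by **random forgetting**. For any policies $f$ and $g$, define the $L$-window policies
$$\tilde f=\frac1L\sum_{\ell=1}^L\mathbb E[f\mid\mathcal F_\ell],\qquad \tilde g=\frac1L\sum_{\ell=1}^L\mathbb E[g\mid\mathcal G_\ell].$$
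To play $\tilde f$, draw $\ell$ uniformly and keep the last $\ell$ observations. Resample the older ones from the model, conditionally on those kept, and apply $f$.

We will show that it hardly matters which player does the forgetting. Let $\Delta_0f=\mathbb Ef$ and $\Delta_if=\mathbb E[f\mid\mathcal F_i]-\mathbb E[f\mid\mathcal F_{i-1}]$. Define $\Delta_jg$ likewise using $\mathcal G_j$. Put $p_i=(\mathbb E\|\Delta_if\|_1^2)^{1/2}$ and $q_j=(\mathbb E\|\Delta_jg\|_1^2)^{1/2}$. Increments of very different ages barely interact. The proof is in Appendix A.

**Lemma 4.2.** *There is $C_1=C_1(\delta)$ with $|J(\Delta_if,\Delta_jg)|\le C_1\kappa^{|i-j|}p_iq_j$ for all $i,j$.*

**Lemma 4.3.** *There is $C$ such that $|J(\tilde f,g)-J(f,\tilde g)|\le C/L$ for all $L$ and all policies $f,g$.*

*Proof.* We have $\tilde f=\sum_i\tau_i\Delta_if$ and $\tilde g=\sum_j\tau_j\Delta_jg$, where $\tau_i$ is the fraction of $\ell\in\{1,\dots,L\}$ with $\ell\ge i$. Since $|\tau_i-\tau_j|\le|i-j|/L$, Lemma 4.2 and Cauchy–Schwarz give
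$$|J(\tilde f,g)-J(f,\tilde g)|\le\frac{C_1}L\sum_{i,j}|i-j|\kappa^{|i-j|}p_iq_j\le\frac{2C_1}{(1-\kappa)^2L}\Big(\sum_ip_i^2\sum_jq_j^2\Big)^{1/2}.$$
By Pinsker's inequality, for $i\ge1$ the number $p_i^2$ is at most twice the expected drop in entropy from $\mathbb E[f\mid\mathcal F_{i-1}]$ to $\mathbb E[f\mid\mathcal F_i]$. Hence $\sum_ip_i^2\le1+2\ln|\mathcal A|$. Similarly $\sum_jq_j^2\le1+2\ln|\mathcal B|$. ∎

**Theorem 4.4.** *The limit $v=\lim v_L$ exists, and $|v-v_L|\le C/L$. If $f$ guarantees $v_L-\varepsilon$ in the $L$-window game, then playing $\tilde f$ from time $L$ on has exploitability at most $\varepsilon+2C/L$. The same holds for player 2.*

*Proof.* For every policy $g$, the policy $\tilde g$ has window $L$. Therefore
$$J(\tilde f,g)\ge J(f,\tilde g)-C/L\ge v_L-\varepsilon-C/L .$$
Taking $\varepsilon=0$ gives $v_n\ge v_L-C/L$ for all $n\ge L$. By symmetry $v_n\le v_L+C/L$. So $(v_L)$ converges at the stated rate, and the displayed inequality bounds the exploitability. ∎

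In particular, LONR with exact Q-values followed by random forgetting has exploitability at most $2\rho_T+2C/L$.

## 5 Beyond tables

With $L=\Theta(1/\varepsilon)$, the algorithm above has exponentially many regret minimizers. In this section we run them implicitly. Fix $L\ge2$ and the public window $z$, and condition everything on $z$. We describe the construction for player 1; it is symmetric for player 2.

### 5.1 Q-values have low degree

Let $U=(u_k)_{k<L}$ and $X=(s_k,w_k)_{k<L}$. Thus $X$ is what player 1 does not see. It is a Markov chain whose transfer matrices have cross-ratio at most $\delta^{-2}$.

Let $V_d\subset L^2(X)$ be the span of the functions that depend on at most $d$ coordinates of $X$. These coordinates may lie anywhere in the window. The opponent's policy can be far from $V_d$, but the next lemma shows that player 1 can hardly perceive the difference.

**Lemma 5.1.** *There is $c=c(\delta)>0$ such that every $h\in L^2(X)$ orthogonal to $V_d$ satisfies*
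$$\|\mathbb E[h\mid U]\|_2\le e^{-cd/\ln L}\,\|h\|_2 .$$

The proof bounds the left side using an operator that resamples blocks of $X$. It then shows that $O(\log L)$ applications of this operator leave a dependence on only a few coordinates.

*Proof.* Assume $\|h\|_2=1$. Choose $\ell=\ell(\delta)\ge1$ with $(1+C_0\kappa^\ell)^2\le8/7$.

*Erasures.* Given $X$, the $u_k$ are independent and take each value with probability at least $\delta$. We may therefore generate $U$ as follows. Declare each integer *erased* with probability $\delta$, independently of the others and of $X$. Draw $u_k$ uniformly if $k$ is erased, and otherwise from a law depending on $X_k$.

Call a maximal run of erased integers a *block* if its length is exactly $8\ell$. Each interval of this length is a block with probability $p=\delta^{8\ell}(1-\delta)^2$. Let $\Pi$ be conditional expectation given the coordinates of $X$ outside the blocks, and let $R$ be the average of $\Pi$ over the erasures.

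Given the erasures, $U$ depends on $X$ only through coordinates outside the blocks. So $\|\mathbb E[h\mid U]\|_2^2\le\mathbb E\|\Pi h\|_2^2=\langle h,Rh\rangle$. As $R$ is positive semidefinite, Jensen's inequality gives, for every integer $n\ge1$,
$$\|\mathbb E[h\mid U]\|_2^{2n}\le\langle h,R^nh\rangle. \tag{1}$$

*A random map.* The operator $\Pi$ resamples the blocks independently, each given its at most two neighbors in the window. The *core* of a block is what remains after removing $\ell$ sites from each end.

By Fact 1, changing the two neighbors changes the conditional law of the core by a factor of at most $8/7$. So we can resample a block by first tossing a coin that succeeds with probability $7/8$. On success, the core is drawn from a fixed law without reading the input. All coordinates not drawn in this way are drawn by reading the two neighbors. Sites outside the window are ignored.

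This defines a random map $F$, independent of $X$, with $Rh(x)=\mathbb E\,h(F(x))$. The variable $F(X)$ has the law of $X$.

*Tracing dependence.* Fix a set $D$ of output coordinates. They are determined by a set $D'$ of input coordinates, obtained as follows. Keep the sites outside blocks, delete the sites in successful cores, and replace every other site by the neighbors of its block.

Hence $|D'|\le|D|+\sum_IY_I$, where $I$ ranges over intervals of length $8\ell$. Here $Y_I=0$ unless $I$ is a block, in which case it counts $-1$ for each deleted site of $D\cap I$ and $+1$ for each other site of $D\cap I$. A site lies in $8\ell$ intervals and in the core of $6\ell$ of them, so
$$\mathbb E\sum_IY_I=p|D|\big(2\ell-\tfrac34\cdot6\ell\big)\le-2p|D| .$$

At most $8\ell|D|$ intervals meet $D$, and $|Y_I|\le8\ell$. Variables $Y_I$ whose left endpoints agree modulo $8\ell+2$ are independent. Apply Hölder's inequality across the residue classes and Hoeffding's lemma within each. For some $C_2=C_2(\ell)$ this gives
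$$\mathbb Ee^{\theta|D'|}\le e^{(1-2p+C_2\theta)\theta|D|}\le e^{(1-p)\theta|D|}\qquad\text{for }0\le\theta\le\theta_0:=p/C_2 .$$

Now compose $n=\lceil p^{-1}\ln L\rceil$ independent copies of $F$, and call the result $F^{(n)}$. Tracing back from all $L$ outputs gives a set $D_n$ of inputs that determines $F^{(n)}$, with
$$\mathbb Ee^{\theta_0|D_n|}\le e^{\theta_0(1-p)^nL}\le e^{\theta_0}.$$
So the event $E=\{|D_n|>d\}$ has probability at most $e^{-\theta_0d}$. It is independent of $X$.

Outside $E$ we have $h\circ F^{(n)}\in V_d$, which is orthogonal to $h$. By Cauchy–Schwarz,
$$\langle h,R^nh\rangle=\mathbb E\big[1_E\,h(X)\,h(F^{(n)}(X))\big]\le\Pr(E)^{1/2}.$$
With (1) this gives $\|\mathbb E[h\mid U]\|_2\le e^{-\theta_0d/(4n)}$, as required. ∎

### 5.2 LONR with fitted Q-values

The space $V_d$ is spanned by at most $H=(L|\mathcal S||\mathcal W|)^d$ indicators, each fixing at most $d$ coordinates. The forward algorithm for hidden Markov models computes their inner products, and their conditional expectations given $U=u$. Gram–Schmidt therefore yields an orthonormal basis $(\chi_j)$ of $V_d$ and the features
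$$\Phi_j(u)=\mathbb E[\chi_j(X)\mid U=u].$$
Each can be evaluated in $\mathrm{poly}(H)$ arithmetic operations.

For $a\in\mathcal A$ and $y\in\mathcal U$, put
$$h_{k,a,y}(X)=\sum_br\big((s_0,z_0,y,w_0),a,b\big)\,g_k(b).$$
At the private window $u$ we have $Q_k(a)=\mathbb E[h_{k,a,u_0}\mid U=u]$. In iteration $k$, **fitted LONR** does the following for each player.

1. Draw $n$ fresh samples of $X$.
2. Store the sample means $\hat\beta_{k,a,y,j}$ of $h_{k,a,y}\chi_j$.
3. Define $\widehat Q_k(a)$ at $u$ to be $\sum_j\hat\beta_{k,a,u_0,j}\Phi_j(u)$, clipped to $[-1,1]$.

Only the coefficients are stored. When a policy is needed at some window, we replay that window's regret minimizer on $\widehat Q_1,\widehat Q_2,\dots$.

**Lemma 5.2.** *For $\varepsilon\le1/2$, fitted LONR with suitable $d,n,T$ finds policies for the $L$-window game given $z$ with expected duality gap at most $\varepsilon$. It uses $\exp(O(\log^2L\cdot\log1/\varepsilon))$ arithmetic operations.*

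*Proof.* Condition on the earlier iterations and let $h=h_{k,a,y}$. Since $|h|\le1$, each sample mean has variance at most $\mathbb E\chi_j^2/n=1/n$.

Apply Lemma 5.1 to the part of $h$ orthogonal to $V_d$. For the estimation error, use that conditional expectation contracts $L^2$. Together these give
$$\mathbb E\Big|\mathbb E[h\mid U]-\sum_j\hat\beta_{k,a,y,j}\Phi_j(U)\Big|\le e^{-cd/\ln L}+\sqrt{H/n}.$$
Clipping cannot increase the error. So the expectation of $\xi_1$ in Lemma 4.1 is at most $|\mathcal A||\mathcal U|$ times the right side, and similarly for $\xi_2$.

It suffices to take $d=O(\log L\cdot\log1/\varepsilon)$, $n=O(H/\varepsilon^2)$ and $T=O(1/\varepsilon^2)$. The work is polynomial in $H$, $n$ and $T$. ∎

Combining this with random forgetting gives the algorithmic result.

**Theorem 5.3.** *In every hidden-chain game, fitted LONR with random forgetting has exploitability at most $\varepsilon$. It keeps $O(1/\varepsilon)$ bits between moves and uses $\exp(O(\log^31/\varepsilon))$ arithmetic operations per move.*

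*Proof.* Take $L=\max(2,\lceil4C/\varepsilon\rceil)$. At each move, forget and resample to obtain a window $(z,u)$. Run Lemma 5.2 for $z$ with accuracy $\varepsilon/2$, and play the average policy at $u$.

Let $f(z,u)$ be the expectation of that policy over the samples used by the solver. The window game splits over public windows, so $f$ guarantees $v_L-\varepsilon/2$ in it. The policy actually played is $\tilde f$, and Theorem 4.4 applies. ∎

## 6 A game that requires recall

We now show that the windows above cannot be replaced by a much smaller state. We design the signals so that taking a conditional expectation performs one step of a reversible machine. To be unpredictable, player 1 will have to follow the machine far into the past.

### 6.1 The machine

Fix an integer $q\ge64$ and let $\lambda=1/(8\sqrt q)$. The public signals are independent. Each is $\#$ with probability $1/2$, and otherwise a uniform digit in $\{1,\dots,q\}$.

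The machine has cells $0,1,2,\dots$, one for each age, so moving right means moving into the past. A cell holds a digit, the letter $\star$, or a blank $\square$. At cell $k$ the head can also read $z_k$. In the table, $e$ and $e'$ range over digits. The machine halts in cases not listed.

| State | Reads | New state | Writes | Moves |
|---|---|---|---|---|
| start | $\square$ | copy | $\star$ | right |
| copy | $\square$, with $z_k=e$ | copy | $e$ | right |
| copy | $\square$, with $z_k=\#$ | back | $\square$ | left |
| back | $e$ | back | $e$ | left |
| back | $\star$ | lift | $\star$ | right |
| lift | $e$ | carry$_e$ | $\square$ | right |
| carry$_e$ | $e'$ | carry$_{e'}$ | $e$ | right |
| carry$_e$ | $\square$ | turn | $e$ | right |
| turn | $\square$ | return | $\square$ | left |
| return | $e$ | return | $e$ | left |
| return | $\square$ | lift | $\square$ | right |

Steps in the second row have *weight* $\lambda$, and all others have weight 1. The new state determines the direction, and the pair (new state, written symbol) determines the old state and symbol. So every configuration has at most one predecessor. A configuration in state start has none.

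For $n\ge1$, let $E_n$ be the event that $z_1,\dots,z_n$ are digits and $z_{n+1}=\#$. It has probability $2^{-n-1}$. Call $\mathbf e=(z_1,\dots,z_n)$ the *key*.

On $E_n$, let $c_0,c_1,\dots$ be the run from a blank tape with the head at cell 0 in state start. The machine writes $\star$, copies the key and walks back. It then repeatedly shifts the key one cell to the right, taking $2n+3$ steps per shift. The following properties can be read off the table.

- **(M1)** The $c_i$ are distinct. Each pair (head position, state) occurs at most $n+1$ times.
- **(M2)** The configuration $c_i$ has at most $\min(i,n+1)$ nonblank symbols.
- **(M3)** Let $\Lambda_i$ be the product of the weights of the first $i$ steps. Then $\Lambda_0=1$, and $\Lambda_i=\lambda^{\min(i-1,n)}$ for $i\ge1$.
- **(M4)** At step $i_j=(2n+3)j$, for $j\ge1$, the head is at cell $j$ in state lift. The tape holds $\star$ in cell 0, the key in cells $j,\dots,j+n-1$, and nothing else.

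### 6.2 The game

Let $\Gamma$ be the set of nonblank symbols and machine states. The private signals are $u,w\in\{\pm1\}^\Gamma$. For $x\subseteq\Gamma$, let $u^x$ be the product of the coordinates of $u$ in $x$.

We regard the content $c(k)$ of cell $k$ as a subset of $\Gamma$. It contains the cell's symbol if that is nonblank, and the machine state if the head is there. A configuration $c$ then defines monomials
$$\phi_c=\prod_ku_k^{c(k)},\qquad\psi_c=\prod_kw_k^{c(k)} .$$

A *rule* describes a machine step in which the head moves from one of two adjacent cells to the other. It lists their public signals $(\zeta,\zeta')$, their old contents $(x,y)$ and their new contents $(x',y')$, with the younger cell first. Let $\mathcal R$ be the finite set of all rules, and let $\lambda_\varrho$ be the weight of rule $\varrho$. Set
$$\beta=2^{-|\Gamma|-2},\qquad\alpha=\frac{\beta^2}{2|\mathcal R|},\qquad\theta=\frac{\alpha}{10}.$$
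Let $\mu(\gamma)=1/2$ if $\gamma\in\Gamma$ is a symbol, and $\mu(\gamma)=\alpha$ if it is a machine state. Extend $\mu$ multiplicatively to subsets and to configurations. Define
$$\nu(u,w)=\prod_{\gamma\in\Gamma}\big(1+\mu(\gamma)u^\gamma w^\gamma\big),$$
$$A_\varrho=-\frac{\lambda_\varrho\,\mu(x)\mu(y)}\alpha\,1_{z=\zeta}\,u^xw^{x'},\qquad B_\varrho=1_{z=\zeta'}\,u^yw^{y'} .$$

**States.** A state consists of two labels, $(\varrho^-,\sigma^-)$ and $(\varrho^+,\sigma^+)$, in $\mathcal R\times\{\pm1\}$. With probability $1/2$ the chain restarts from the uniform distribution. Otherwise the new minus label is the old plus label, and the new plus label is uniform.

**Signals.** The signal $z$ is independent of the state. Given both, $(u,w)$ has density
$$\nu+\beta\sigma^-A_{\varrho^-}+\beta\sigma^+B_{\varrho^+}$$
with respect to the uniform distribution. This is positive, since $\nu\ge2^{-|\Gamma|}$ and $|A_\varrho|,|B_\varrho|\le1$. It integrates to one, because each cell of a rule contains the head either before or after the step.

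**Rewards.** The actions are $a,b\in\{\pm1\}$, and $r=\frac12b\,(a-\theta w_0^{\rm start})$.

This is a hidden-chain game, and it depends only on $q$.

Fix a time $t$ so large that all configurations used below lie within the $t$ observed cells. Write $z,u,w$ for the whole histories, and put
$$Kf=\mathbb E[f\mid z,w],\qquad K^*g=\mathbb E[g\mid z,u].$$
Abbreviate $\phi_i=\phi_{c_i}$, $\psi_i=\psi_{c_i}$ and $\mu_i=\mu(c_i)$. Note that $\psi_0=w_0^{\rm start}$.

We identify a policy of player 1 with its mean action $f(z,u)\in[-1,1]$. Against a best response it earns $-\frac12\mathbb E\,\mathrm{loss}(f)$, where
$$\mathrm{loss}(f)=|\theta\psi_0-Kf| .$$

The following lemma, proved in Appendix A, is all we need about the signals.

**Lemma 6.1.** *Given $z$, each of $u$ and $w$ is uniformly distributed. On $E_n$,*
$$K\Big(\frac{\Lambda_i}{\mu_i}\phi_i\Big)=\Lambda_i\psi_i-\Lambda_{i+1}\psi_{i+1},\qquad K^*\Big(\sum_{l=0}^i\frac{\psi_l}{\Lambda_l}\Big)=\frac{\mu_i}{\Lambda_i}\phi_i .$$

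### 6.3 The lower bound

Asymptotic notation in this subsection refers to $n\to\infty$, uniformly in the strategy and in $t$. A quantity is *negligible* if it is $e^{-\omega(n)}$. Given $z$, the $\phi_i$ are orthonormal by (M1), and so are the $\psi_i$. Their linear combinations also concentrate.

**Lemma 6.2.** *Fix $z\in E_n$. Let $S$ be a finite sum $\sum_ib_i\phi_i$ or $\sum_ib_i\psi_i$, and let $V\ge(n+1)\sum_ib_i^2$. Then $\mathbb E(|S|-y)_+\le(2V/y)\,e^{-y^2/(2V)}$ for $y>0$.*

*Proof.* Condition on the coordinates indexed by symbols, and group the terms by head position and state. Then $S$ is a weighted sum of independent fair signs. By (M1) and Cauchy–Schwarz, the squared weights sum to at most $V$. Integrate Hoeffding's inequality. ∎

A player with perfect recall can keep the loss very small.

**Lemma 6.3.** *Some policy $f^*$ has $\mathbb E[\mathrm{loss}(f^*)\mid E_n]\le(\theta+o(1))(16q)^{-n}$.*

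*Proof.* Let $M=(4q)^n$. Put $\tau_i=1$ for $i\le n$, and $\tau_i=1-(i-n)/M$ for $n\le i\le n+M$. Define
$$f^\circ=\theta\sum_{i=0}^{n+M}\tau_i\frac{\Lambda_i}{\mu_i}\phi_i .$$
By Lemma 6.1 and (M3),
$$\theta\psi_0-Kf^\circ=\frac{\theta\lambda^n}M\sum_{i=n+1}^{n+M}\psi_i .$$
This has $L^2$ norm $\theta\lambda^n/\sqrt M=\theta(16q)^{-n}$.

Let $f^*$ be $f^\circ$ clipped to $[-1,1]$. By (M2) and (M3), the terms with $i\le n$ have total size at most
$$\frac\theta\alpha\Big(1+2\sum_{i\ge1}(2\lambda)^{i-1}\Big)\le\frac12 .$$
The other $M$ coefficients are at most $(2\lambda)^n$, so their squares sum to at most $4^{-n}$. Lemma 6.2 with $y=1/2$ shows that $\mathbb E[|f^*-f^\circ|\mid E_n]$ is negligible. Since $K$ contracts $L^1$, the claim follows. ∎

Now let $N=q^n$ and consider the statistic
$$Y=\sum_{j=1}^N\phi_{i_j}=u_0^\star\sum_{j=1}^Nu_j^{\rm lift}\prod_{l=1}^nu_{j+l-1}^{e_l}.$$
Each of the $N$ keys asks for a different statistic of the past, and the key arrives only at the end. A small memory cannot be ready for most of them. The proof is in Appendix A.

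**Lemma 6.4.** *If $f$ is the policy at time $t$ of a strategy using $m$ bits, then for all large $n$,*
$$\mathbb E[fY\mid E_n]\le n+1+\sqrt{2mn^3+1}.$$

Player 2 can punish any policy that fails to correlate with $Y$.

**Lemma 6.5.** *If in addition $m\le(q/32)^n$, then $\mathbb E[\mathrm{loss}(f)\mid E_n]\ge(\theta-o(1))\,n^{-3}(8q)^{-n}$.*

*Proof.* All expectations are conditional on $E_n$. Let
$$G=\frac1N\sum_{j=1}^N\sum_{l=0}^{i_j}\frac{\lambda^n}{\Lambda_l}\psi_l .$$
Then $\mathbb E[G\psi_0]=\lambda^n$. Lemma 6.1 and (M4) give $K^*G=\alpha2^{-n-1}Y/N$. By Lemma 6.4, $\mathbb E[fY]\le o(4^{-n}\sqrt N)$. Since $\lambda^n=8^{-n}/\sqrt N$, we obtain
$$\mathbb E[G(\theta\psi_0-Kf)]=\theta\lambda^n-\frac{\alpha2^{-n-1}}N\mathbb E[fY]\ge(\theta-o(1))\lambda^n .$$

On the other hand, $\mathrm{loss}(f)\le2$, so for every $y>0$ the left side is at most
$$y\,\mathbb E\,\mathrm{loss}(f)+2\,\mathbb E(|G|-y)_+ .$$
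The function $G$ has $(2n+3)N+1$ coefficients, each in $[0,1]$. Lemma 6.2 with $V=12n^2N$ and $y=n^3\sqrt N$ makes the last term negligible. Dividing by $y$ gives the claim, because $\lambda^n/\sqrt N=(8q)^{-n}$. ∎

Comparing Lemmas 6.3 and 6.5 gives the lower bound.

**Theorem 6.6.** *For every $\eta>0$ there are a hidden-chain game with two actions per player and a constant $c>0$ such that, for all $m\ge1$, every strategy of player 1 using $m$ bits has exploitability at least $c\,m^{-1-\eta}$. Hence exploitability $\varepsilon$ requires $\Omega(\varepsilon^{-1+\eta})$ bits and $\exp(\Omega(\varepsilon^{-1+\eta}))$ memory states.*

*Proof.* Choose $q$ with $\ln(32q)/\ln(q/32)\le1+\eta$. Let $n_0$ be a sufficiently large constant, and let $n\ge n_0$ be minimal with $m\le(q/32)^n$.

Let $f$ be the policy at a large time $t$. Let $f'$ equal $f^*$ on $E_n$ and $f$ elsewhere. Since $E_n$ is public, $f$ and $f'$ have the same loss outside $E_n$. Moreover, $f'$ earns at most $v_t$ against a best response. So against its own best response, $f$ earns at most
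$$v_t-\tfrac12\,2^{-n-1}\,\mathbb E[\mathrm{loss}(f)-\mathrm{loss}(f^*)\mid E_n]\le v_t-(32q)^{-n},$$
by Lemmas 6.3 and 6.5.

Actions do not affect signals, so player 2 can best respond at all times simultaneously. Since $v_t\to v$, the exploitability is at least $(32q)^{-n}\ge c\,m^{-1-\eta}$. ∎

If the restarts were announced, the current episode would be independent of all earlier ones. Player 1 could then play optimally using that episode alone. The episode is older than $k$ steps with probability at most $2^{-k}$, so $O(\log1/\varepsilon)$ bits would suffice.

## 7 Conclusion

In hidden-chain games, no-regret learning can do without both terminal states and perfect recall. The memory it needs is polynomial in $1/\varepsilon$, with worst-case exponent exactly one. A table indexed by memory states must therefore be exponentially large. Local no-regret learning on fitted Q-values reaches the same accuracy in quasi-polynomial time.

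Two questions remain. First, we do not know whether polynomial time is possible, and our constants depend poorly on $\delta$. Second, both upper bounds use a signal process that is fixed in advance. It would be valuable to know which kinds of feedback about actions preserve Lemmas 4.3 and 5.1.

## Appendix A: Omitted Proofs

**Proof of Lemma 4.2.** Cauchy–Schwarz gives $|J(\Delta_if,\Delta_jg)|\le p_iq_j$, which covers $|i-j|\le1$. By symmetry, suppose $j\ge i+2$. Define
$$h(b)=\sum_a\Delta_if(a)\,r(x_0,a,b).$$
This is a function of $(x_0,\dots,x_i)$, and $\|h\|_\infty\le\|\Delta_if\|_1$.

Given $\mathcal G_{j-1}$ and $s_{j-1}=s$, the law of $(x_0,\dots,x_i)$ is proportional to $M_{s,s_i}W(x_0,\dots,x_i)$. Here $W$ does not depend on $s$, and $M$ is a product of $j-1-i$ copies of $P$ with rescaled columns.

By the Markov property, the laws given $\mathcal G_{j-1}$ and given $\mathcal G_j$ are both mixtures of these laws over $s$. By Fact 1 they agree to within a factor $1+C_0\kappa^{j-1-i}$. Therefore
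$$\big\|\mathbb E[h\mid\mathcal G_j]-\mathbb E[h\mid\mathcal G_{j-1}]\big\|_\infty\le C_0\kappa^{j-1-i}\,\mathbb E\big[\|\Delta_if\|_1\mid\mathcal G_{j-1}\big].$$
The increment $\Delta_jg$ is $\mathcal G_j$-measurable and has mean zero given $\mathcal G_{j-1}$. Hence
$$J(\Delta_if,\Delta_jg)=\mathbb E\big\langle\mathbb E[h\mid\mathcal G_j]-\mathbb E[h\mid\mathcal G_{j-1}],\ \Delta_jg\big\rangle .$$
By Cauchy–Schwarz, its absolute value is at most $C_0\kappa^{j-1-i}p_iq_j$. ∎

**Proof of Lemma 6.1.** Fix $z$. Multiply the signal densities of the $t$ cells, expand the product, and average over the hidden labels.

The minus label of cell $k$ copies the plus label of cell $k+1$ with probability $1/2$, and is otherwise independent of it. These pairs of labels are independent for different $k$. Because the signs are fair, a term survives only if every factor $A$ at a cell $k$ is paired with a factor $B$ at cell $k+1$, and conversely. So the density of $(u,w)$ is
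$$\sum_{\mathcal M}\ \prod_{\{k,k+1\}\in\mathcal M}D_k\prod_{k\text{ unmatched}}\nu(u_k,w_k),$$
where $\mathcal M$ ranges over the matchings of the path $0,\dots,t-1$, and
$$D_k=\frac{\beta^2}{2|\mathcal R|}\sum_\varrho A_\varrho B_\varrho=-\sum_{\varrho:\ (\zeta,\zeta')=(z_k,z_{k+1})}\lambda_\varrho\,\mu(x)\mu(y)\,u_k^xu_{k+1}^y\,w_k^{x'}w_{k+1}^{y'} .$$

Every term of $D_k$ contains a machine-state coordinate of $u$ and one of $w$. So integrating out either $u$ or $w$ leaves only the empty matching. Both marginals are therefore uniform.

Next, multiply the density by $\phi_c$ and integrate over $u$. An unmatched cell contributes $\mu(c(k))\,w_k^{c(k)}$. A term of $D_k$ survives only if $(x,y)=(c(k),c(k+1))$, so the edge must contain the head. Thus only the empty matching and the single edge along which the machine moves can contribute. Writing $\lambda_i=\Lambda_{i+1}/\Lambda_i$, we get
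$$K\phi_i=\mu_i(\psi_i-\lambda_i\psi_{i+1}).$$

In the same way, integrating $\psi_c$ over $w$ gives one term for the empty matching and one for each predecessor of $c$. The configuration $c_0$ has no predecessor, and the only predecessor of $c_l$ is $c_{l-1}$. So
$$K^*\psi_0=\mu_0\phi_0,\qquad K^*\psi_l=\mu_l\phi_l-\lambda_{l-1}\mu_{l-1}\phi_{l-1}\quad(l\ge1).$$
Rescaling the formula for $K$ gives the first identity. Dividing the formula for $K^*\psi_l$ by $\Lambda_l$ and summing gives the second. ∎

**Proof of Lemma 6.4.** By Lemma 6.1, player 1's observations are independent across time. Condition on $E_n$. Let $\mathsf m$ be his memory state after he has processed the observation of age $n+1+1=n+2$.

His present action is determined by $\mathsf m$, the observations of ages $0,\dots,n+1$, and fresh randomness. The last two are independent of $\mathsf m$ and of the older observations. They include the key, which is uniform.

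The terms of $Y$ with $j\le n+1$ contribute at most $n+1$. For $n+2\le j\le N$, define
$$\sigma_j=u_j^{\rm lift},\qquad\omega_j=\Big(\prod_{l=1}^nu_{j+l-1}^{e_l}\Big)_{\mathbf e\in\{1,\dots,q\}^n}\in\{\pm1\}^N .$$
Let $\mathcal D$ consist of the digit coordinates of all $u_k$ with $k\ge n+2$. It determines every $\omega_j$. Put $\xi_j=\mathbb E[\sigma_j\mid\mathsf m,\mathcal D]$.

Given $\mathcal D$, the $\sigma_j$ are independent fair signs. By Pinsker's inequality and the chain rule for mutual information,
$$\mathbb E\|\xi\|_2^2\le2\sum_jI(\sigma_j;\mathsf m\mid\mathcal D)\le2m\ln2\le2m .$$

By the independence noted above, we may replace $\sigma_j$ by $\xi_j$ when computing the correlation of the action with $Y$. Let $\Sigma=\frac1N\sum_j\omega_j\omega_j^\top$. Averaging over the key, the terms with $j\ge n+2$ contribute at most
$$\Big(\mathbb E\,\frac1N\Big\|\sum_j\xi_j\omega_j\Big\|_2^2\Big)^{1/2}\le\big(\mathbb E\,\|\Sigma\|\,\|\xi\|_2^2\big)^{1/2}.$$

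It remains to bound $\|\Sigma\|$. Distinct keys give distinct monomials, so $\mathbb E\,\omega_j\omega_j^\top=I$. Also $\|\omega_j\omega_j^\top/N\|=1$. Within a residue class of $j$ modulo $n$, the $\omega_j$ use disjoint cells and are independent.

Apply Fact 2 to each class with $y=n^2$. It shows that $\|\Sigma\|\le n^3$ except with probability at most $nN(e/n^2)^{n^2}$, which is negligible. Since $\|\Sigma\|\|\xi\|_2^2\le N^2$ always, we get $\mathbb E\|\Sigma\|\|\xi\|_2^2\le2mn^3+1$ for large $n$. ∎
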